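# A 6.36-APPROXIMATION ALGORITHM FOR THE PRIZE-COLLECTING ASYMMETRIC TRAVELING SALESMAN PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Prize-Collecting Asymmetric Traveling Salesman Problem in its penalty form, without a prize quota. The input is a complete digraph with non-negative arc costs satisfying the triangle inequality. A solution is a closed walk, which pays for its arcs and for the nodes it misses. We give a deterministic polynomial-time algorithm with approximation ratio less than $6.36$. The bound also holds when the penalty is a normalized non-negative submodular function of the missed set, given by a value oracle. Rizhenko, Neznakhina, and Khachay proved the ratio $23+\varepsilon$, and the best previous bounds for the Asymmetric Traveling Salesman Problem yield about $12.77$. Our main ingredient is a new rounding of the Held–Karp relaxation, which finds an asymmetric tour of cost at most $5.85$ times the relaxation value.

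**Keywords:** Prize-Collecting Traveling Salesman Problem, Asymmetric costs, Held–Karp relaxation, Approximation algorithm, Submodular penalties.

## 1. Introduction

In the Prize-Collecting Traveling Salesman Problem, which goes back to Balas [1], the salesperson may leave a city out of the route by paying a penalty. The choice of cities and the route through them must therefore be optimized together. We consider the version with direction-dependent travel costs (PCATSP), in which the objective is travel cost plus penalty and no quota is imposed. Dell'Amico, Maffioli, and Värbrand [4] call it the Profitable Tour Problem. With large penalties it becomes the Asymmetric Traveling Salesman Problem (ATSP).

### 1.1. Related work

For symmetric costs, Bienstock, Goemans, Simchi-Levi, and Williamson [2] obtained the ratio $5/2$ by *threshold rounding*: solve a linear relaxation, keep the nodes with large visiting variables, and build a tour through them. A random threshold gives a better bound [7]. In general it turns a rounding factor $\alpha$ into $1/(1-e^{-1/\alpha})$, also for submodular penalties; see Geunes, Levi, Romeijn, and Shmoys [6].

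For asymmetric costs, Nguyen and Nguyen [12] gave a logarithmic ratio. Rizhenko, Neznakhina, and Khachay [13] showed that an algorithm rounding the Held–Karp relaxation within a factor $\alpha$ yields the ratio $\alpha+1$ for the PCATSP, and deduced the ratio $23+\varepsilon$. For directed routing with a quota, constant ratios were recently found by Zhao and Xiao [19].

The first constant $\alpha$ is due to Svensson, Tarnawski, and Végh [15], building on Svensson [14]. Traub and Vygen lowered it to $22+\varepsilon$ [16] and $17+\varepsilon$ [17], and Vygen to less than $14.7$ [18]. The best value we know of is that of Hajiaghayi and Yun [9], about $12.2604+\varepsilon$. It gives about $13.26$ for the PCATSP through [13], and about $12.77$ with a random threshold.

### 1.2. Our contribution

Let $\lambda=0.3517\ldots$ be the positive root of $2\lambda e^{\lambda}=1$, and put

$$\alpha=3+\frac1\lambda<5.85,\qquad \rho=\frac{1}{1-e^{-1/\alpha}}<6.36. \tag{1.1}$$

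For non-negative costs with the triangle inequality, we obtain deterministic polynomial-time algorithms with ratio $\alpha$ for the ATSP (Theorem 3) and ratio $\rho$ for the PCATSP without a quota (Theorem 5). Both bounds are proved against the natural relaxations.

The algorithms of [9, 15–18] repeatedly compute subtour covers and restart a local search. Ours rounds a single circulation. It has three parts.

1. We decompose the support of the Held–Karp solution by removing a long path and recursing on strongly connected components. The total length of all these paths is at most the Held–Karp value.
2. We reroute a multiple of the fractional solution so that every integral rounding attaches each path to an earlier one. Components that receive too little useful flow are first bypassed and then attached from the other side.
3. A component needs a bypass in at most one of the two orientations of the graph, and only for some values of the multiplier. We average over both choices.

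Several ideas are borrowed. We use the strongly laminar instances and nice paths of [16], and, as there, charge a longest nice path to the dual sets it meets. Forcing a unit of flow through an auxiliary node is due to Svensson [14]. Our Lemma 2 is a form of the witness flow of [15, 16], where the fractional solution is also doubled. Repair paths are priced into the rounding objective in [9]. The final step from the ATSP to the PCATSP is the known threshold argument [2, 6, 7, 13].

Section 2 states the problem and Section 3 collects the known results we need. The algorithms are described in Section 4 and analyzed in Section 5. Section 6 lists open questions.

## 2. Problem statement

An instance consists of a complete digraph $G=(V,A)$, costs $c\colon A\to\mathbb Q_+$ with

$$c(u,w)\le c(u,v)+c(v,w)\quad\text{for all distinct }u,v,w\in V, \tag{2.1}$$

and a penalty function $\pi\colon 2^V\to\mathbb Q_+$. We assume that $\pi(\varnothing)=0$ and that $\pi$ is submodular and given by a value oracle. The setting of [13] is the additive case $\pi(S)=\sum_{w\in S}\pi_w$.

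A feasible solution $T$ is the empty walk or a closed walk through at least two nodes. Its cost is

$$\operatorname{cost}(T)=c(T)+\pi(V\setminus V(T)),$$

where arcs are counted with multiplicity. The minimum cost is denoted by $\mathrm{PCATSP}^*$.

## 3. Preliminaries

We write $\delta^-(S)$ and $\delta^+(S)$ for the arcs entering and leaving $S$, and $\delta(S)$ for their union. A *circulation* is a non-negative arc vector balanced at every node. The Held–Karp relaxation on a node set $W$ is

$$\min\{c(x):\ x\text{ is a circulation},\ x(\delta^-(S))\ge1\ \ (\varnothing\ne S\subsetneq W)\}. \tag{3.1}$$

Its value is denoted by $\mathrm{HK}(W)$. A *tour* is a balanced, weakly connected, spanning multiset of arcs.

A *strongly laminar instance* $(H,\mathcal L,x,\eta)$ consists of:

- a strongly connected digraph $H=(W,E)$;
- a feasible solution $x$ of (3.1) with support $E$;
- a laminar family $\mathcal L$ such that $H[U]$ is strongly connected and $x(\delta^-(U))=1$ for all $U\in\mathcal L$;
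- weights $\eta_U\ge0$ for $U\in\mathcal L$.

The length of an edge is $\ell(e)=\sum_{U\in\mathcal L:\,e\in\delta(U)}\eta_U$. Hence

$$\ell(x)=\sum_{U\in\mathcal L}2\eta_U. \tag{3.2}$$

**Theorem 1** (Traub and Vygen [16, Theorem 5 of the arXiv version]). *Let $\beta\ge1$. Suppose that a polynomial-time algorithm finds a tour of length at most $\beta\ell(x)$ in every strongly laminar instance. Then a tour of cost at most $\beta\cdot\mathrm{HK}(W)$ can be found in polynomial time for every ATSP instance on a node set $W$.*

**Theorem 2** (Frank [5], Jackson [10]). *Let $w$ be a node of a directed multigraph in which all nodes are balanced. The arcs entering $w$ can be paired with the arcs leaving $w$ so that replacing each pair $(a,w),(w,b)$ by $(a,b)$, and discarding loops, preserves the maximum number of arc-disjoint paths between any two other nodes.*

As in [13], let $\mathrm{PCATSP}_{u,v}$ be the problem in which two distinct nodes $u,v$ must be visited. Its relaxation is

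$$\begin{aligned}
\min\ \ & c(x)+\hat\pi(\mathbf 1-y)\\
\text{s.t. }\ & x\text{ is a circulation},\\
& x(\delta^-(S))\ge y_w\quad (w\in S\subseteq V\setminus\{u\}),\\
& y\in[0,1]^V,\quad y_u=y_v=1.
\end{aligned} \tag{3.3}$$

Here $\hat\pi(q)=\int_0^1\pi(\{w:q_w>t\})\,dt$ is the Lovász extension of $\pi$. It is convex and piecewise linear, with subgradients obtained by sorting [11]. The cut constraints are separated by minimum cuts, so (3.3) can be solved in polynomial time [8]. We denote its value by $\mathrm{LP}_{u,v}$. For additive penalties, (3.3) is the relaxation used in [13].

## 4. Approximation algorithm

In Sections 4.1–4.3 we fix a strongly laminar instance $(H,\mathcal L,x,\eta)$ and construct a tour in it. Section 5 proves that every step can be carried out.

### 4.1. Decomposition

A non-empty set $K\subseteq W$ is *admissible* if $H[K]$ is strongly connected and every $U\in\mathcal L$ meeting $K$ satisfies $U\subseteq K$ or $K\subseteq U$. A path is *nice* if it enters each member of $\mathcal L$ at most once and leaves it at most once.

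Starting with $K=W$, we treat an admissible set $K$ as follows.

1. Choose $s_K,t_K\in K$ with the largest distance from $s_K$ to $t_K$ in $H[K]$. Let $P_K$ be a nice path from $s_K$ to $t_K$ in $H[K]$, and put $d_K=\ell(P_K)$.
2. Let $\mathcal L_K=\{U\in\mathcal L:\ U\subsetneq K,\ U\cap V(P_K)\ne\varnothing\}$. The *core* of $K$ is
$$Q_K=V(P_K)\cup\bigcup_{U\in\mathcal L_K}U .$$
3. For $U\in\mathcal L_K$, put
$$B_U=(U\cap V(P_K))\cup\bigcup_{U'\in\mathcal L_K,\ U'\subsetneq U}U',\qquad R_U=U\setminus B_U .$$
4. Recurse on the strong components of $H[K\setminus Q_K]$, called the *children* of $K$. Also recurse on the strong components of $H[R_U]$ for each $U\in\mathcal L_K$.

The sets $V(P_K)$, $K\setminus Q_K$, and $R_U$ for $U\in\mathcal L_K$ partition $K$. Let $\mathcal K$ be the laminar family of all treated sets. The paths $P_K$ partition $W$, so $|\mathcal K|\le|W|$. A shortest path in $H[K]$ between two of its nodes is called a *$K$-path*. By step 1, it has length at most $d_K$.

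The members of $\mathcal L_K$ are the *regions owned by $K$*. We also regard $W$ as a region owned by itself, with $B_W=Q_W$ and $R_W=W\setminus Q_W$.

For a region $U$, let $\mathcal F_U$ be the forest consisting of the strong components of $H[R_U]$, their children, the children of those, and so on. Every $K\in\mathcal K\setminus\{W\}$ lies in exactly one forest. The cores of the members of $\mathcal F_U$ partition $R_U$.

We use two preorder traversals of $\mathcal F_U$. In the order $\prec$, the roots and the children of each member are listed topologically, so that edges between them go from earlier to later sets. In the order $\prec'$, these lists are reversed. Ancestors precede descendants in both orders.

### 4.2. Strands

Let $U$ be a region. We decompose $x$, restricted to the edges with an end in $R_U$, into weighted *strands*. A strand is either a cycle in $R_U$, or a path with its inner nodes in $R_U$ and its two ends, possibly equal, outside $R_U$.

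A strand is *inward* if it starts outside $U$, and *outward* if it ends outside $U$. By Lemma 2 below, we can ensure that no strand is both.

For $K\in\mathcal F_U$, let $g^+(K)$ be the total flow entering $K$ on strands that are not inward. Let $g^-(K)$ be the total flow entering $K$ on strands that are not outward. Repeated entries of a strand are all counted. Every strand leaves $K$ as often as it enters it, so the same numbers are obtained by counting exits. Since each strand is counted in at least one of the two quantities,

$$g^+(K)+g^-(K)\ge x(\delta^-(K))\ge1. \tag{4.1}$$

For $\gamma\ge2$ and $\sigma\in\{+,-\}$, define

$$\Psi_\sigma(\gamma)=\gamma\,\ell(x)+3\sum_{K\in\mathcal K}d_K+2\gamma\sum_{K\ne W:\ \gamma g^\sigma(K)<1}g^\sigma(K)\,d_K. \tag{4.2}$$

We shall build a tour of length at most $\Psi_+(\gamma)$. Reversing all edges, paths, and strands exchanges $g^+$ and $g^-$, so the same construction also gives a tour of length at most $\Psi_-(\gamma)$.

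### 4.3. Gates and bypasses

We maintain a circulation in an auxiliary network. Its nodes are those of $W$ and some *gates*, each of which is a copy of a node of $W$. Every arc is labeled by a walk in $H$, possibly without edges, between the nodes corresponding to its ends. The cost of an arc is the length of its label. Initially the network is $H$, with flow $\gamma x$.

We use three operations on a set $K\in\mathcal K$.

**Entry gate.** Take arcs with heads in $K$ and total flow $1$. Create a gate, a copy of $s_K$. For each of these arcs, with head $b$, append a $K$-path from $b$ to $s_K$ and redirect the arc to the gate. Add a *replacement arc* with the same flow from the gate to $b$, labeled by $P_K$ followed by a $K$-path from $t_K$ to $b$.

**Exit gate.** Take arcs with tails in $K$ and total flow $1$. Create a gate, a copy of $t_K$. For each of these arcs, with tail $a$, prepend a $K$-path from $t_K$ to $a$ and let the arc start at the gate. Add a *replacement arc* with the same flow from $a$ to the gate, labeled by a $K$-path from $a$ to $s_K$ followed by $P_K$.

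**Bypass.** Take two arcs of equal flow, the first with head $a\in K$ and the second with tail $b\in K$. Replace them by one *merged arc*, whose label joins their labels by a $K$-path from $a$ to $b$. If $a\ne b$, add an arc from $b$ to $a$ with the same flow, labeled by a $K$-path.

Each operation preserves flow conservation. A gate increases the cost by at most $3d_K$, and a bypass by at most $2d_K$ per unit of flow.

A *passage* of a region $U$ is a pair $(\Gamma,e)$, where $\Gamma$ is a strand of $U$ and $e$ is an edge of $\Gamma$ entering or leaving a member of $\mathcal F_U$. Its flow is $\gamma$ times the weight of $\Gamma$. Splitting edges into parallel arcs, we *represent* each passage with both ends in $U$ by an arc of its own. By Lemma 1(c), different regions use different edges.

When a gate is applied to the arc of a passage, the replacement arc represents that passage from then on. To select flow exactly $1$ for a gate, we may split one strand, together with its representing arcs, into two copies.

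Call the strands that are not inward *active*, and likewise their passages. A set $K\in\mathcal F_U$ is *deferred* if $\gamma g^+(J)<1$ holds for $J=K$ or for an ancestor $J$ of $K$ in $\mathcal F_U$. Otherwise $K$ is *regular*. The inclusion-maximal deferred sets are called *bypassed*. They are pairwise disjoint, and each bypassed set $J$ satisfies $\gamma g^+(J)<1$.

Each region $U$ is processed in two phases.

**Phase 1.** Scan the regular and bypassed sets $K\in\mathcal F_U$ in the order $\prec$.

- If $K$ is regular, create an entry gate on active passages entering $K$.
- If $K$ is bypassed, consider each visit of an active strand to $K$ whose leaving edge ends in $U$. Apply a bypass to the arcs of its entering and leaving passages. The merged arc now represents the leaving passage.

**Phase 2.** Scan the deferred sets $K\in\mathcal F_U$ in the order $\prec'$. Let $J\supseteq K$ be the bypassed set containing $K$. A passage leaving $K$ is *free* unless it is active and also leaves $J$. Create an exit gate on free passages leaving $K$.

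---

**Algorithm $\mathcal A_0$**

**Input:** a strongly laminar instance. **Output:** a tour.

1. Compute the decomposition, the strands, and the numbers $g^\pm(K)$.
2. Minimize $\Psi_\sigma(\gamma)$ over both signs $\sigma$ and over the values $\gamma\in[2,3]$ that equal $2$ or some $1/g^\pm(K)$. If $\sigma=-$, reverse the instance now and reverse the tour at the end.
3. Run Phases 1 and 2 for every region.
4. Find a minimum-cost integral circulation in the resulting network that sends exactly one unit through each gate.
5. Output the labels of its arcs, with multiplicities, together with $P_W$ and a $W$-path from $t_W$ to $s_W$.

---

### 4.4. The prize-collecting algorithm

Through Theorem 1, Algorithm $\mathcal A_0$ applies to arbitrary ATSP instances.

---

**Algorithm $\mathcal A_{u,v}$**

**Input:** an instance of $\mathrm{PCATSP}_{u,v}$. **Output:** a closed walk through $u$ and $v$.

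1. Find an optimum solution $(\bar x,\bar y)$ of (3.3).
2. For each positive value $\tau$ among the coordinates of $\bar y$, use $\mathcal A_0$ to find a tour $T_\tau$ in the subgraph induced by $S_\tau=\{w:\bar y_w\ge\tau\}$.
3. Output the tour $T_\tau$ that minimizes $\operatorname{cost}(T_\tau)$.

---

The main **Algorithm $\mathcal A$** runs $\mathcal A_{u,v}$ for every pair of distinct nodes. It returns the cheapest of the resulting walks and the empty walk.

## 5. Theoretical guarantees

We first establish the properties of the decomposition.

**Lemma 1.** *The decomposition of Section 4.1 can be computed in polynomial time and has the following properties.*

*(a) Every $K\in\mathcal K$ is admissible, and any two of its nodes are joined by a nice path in $H[K]$.*

*(b) $\sum_{K\in\mathcal K}d_K\le\ell(x)$.*

*(c) For every edge $e$ there is at most one region $U$ such that both ends of $e$ lie in $U$ and $e$ enters or leaves a member of $\mathcal F_U$.*

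*(d) Let $K\in\mathcal F_U$. If an edge enters $K$ from a node $a\in U$, then $a\in B_U$ or $a\in Q_J$ for some $J\prec K$. If an edge leaves $K$ to a node $b\in U$, then $b\in B_U$ or $b\in Q_J$ for some $J\prec'K$.*

**Proof.** (a) We construct nice paths in an admissible set $K$ by induction on $|K|$. For $|K|\ge2$, the maximal members of $\mathcal L$ strictly inside $K$ and the remaining singletons partition $K$ into smaller admissible sets. Contract these parts, take a simple path in the resulting strongly connected graph, and expand each part by a nice path. Each part is visited at most once, so the resulting path is nice.

The set $W$ is admissible. Let $K$ be admissible, let $R$ be $K\setminus Q_K$ or some $R_U$ with $U\in\mathcal L_K$, and let $J$ be a strong component of $H[R]$. Suppose that $U'\in\mathcal L$ meets $J$. There are three cases.

- If $K\subseteq U'$, then $J\subseteq U'$.
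- If $U'\in\mathcal L_K$, then $R=R_U$ for some $U$, and $U'$ is not strictly inside $U$. By laminarity, $J\subseteq U\subseteq U'$.
- Otherwise $U'\subsetneq K$ and $U'$ misses $P_K$. Then each member of $\mathcal L_K$ contains $U'$ or is disjoint from it, so $U'\subseteq R$. Since $H[U']$ is strongly connected, $U'\subseteq J$.

Thus $J$ is admissible. At most $|W|$ sets are treated, each in polynomial time.

(b) The path $P_K$ is nice and stays in $K$. It crosses only members of $\mathcal L_K$, each at most twice, so $d_K\le\sum_{U\in\mathcal L_K}2\eta_U$.

The families $\mathcal L_K$ are pairwise disjoint. Indeed, two distinct owners of $U$ would be nested, say $K'\subsetneq K$. Then $K'$ misses $P_K$, whereas $U\subseteq K'$ meets it. Now (b) follows from (3.2).

(c) The regions form a laminar family. It therefore suffices to show that a region $U'\subsetneq U$ lies inside $B_U$ or inside one core $Q_J$ with $J\in\mathcal F_U$. No edge inside such a set enters or leaves a member of $\mathcal F_U$.

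Let $K$ own $U$ and $K'$ own $U'$. These two sets are nested. We cannot have $K\subsetneq K'$, because $U'\subseteq K$ meets $P_{K'}$. If $K'=K$, then $U'\subseteq B_U$.

If $K'\subsetneq K$, then $K'$ lies in one part of the partition of $K$ and meets $U$. Hence $K'\subseteq B_U$ or $K'\subseteq R_U$. In the latter case, let $J$ be the smallest member of $\mathcal F_U$ containing $K'$. Either $K'=J$, or $K'$ lies in a region owned by $J$. In both cases $U'\subseteq Q_J$.

(d) Suppose that $a\notin B_U$, so $a\in Q_J$ for some $J\in\mathcal F_U$. As $a\notin K$, the set $J$ is neither $K$ nor a descendant of $K$. If $J$ is an ancestor of $K$, then $J\prec K$. Otherwise $J$ and $K$ lie in distinct siblings or distinct roots. The edge goes from the first of these to the second, so again $J\prec K$. The statement for leaving edges is symmetric. □

**Lemma 2.** *For every region $U$, one can find in polynomial time a decomposition into strands in which no strand is both inward and outward.*

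**Proof.** For $U=W$ any decomposition will do. Otherwise choose $b\in B_U$ and contract $W\setminus U$ to one node. By (3.1) and the max-flow min-cut theorem, there is an acyclic unit flow $f\le x$ from this node to $b$. It uses no edge leaving $U$. Since $x(\delta^-(U))=1$, it saturates every edge entering $U$.

Both $f$ and $x-f$ are balanced at all nodes of $R_U$. Decompose them separately into strands. No strand of $f$ is outward, and no strand of $x-f$ is inward. □

The next lemma describes the gates. Fix a region $U$. We say that a network node *belongs to* $J\in\mathcal F_U$ if it lies in $Q_J$ or is the gate of $J$. A node is *early for $K$* if it lies in $B_U$ or belongs to a regular set $J\prec K$.

**Lemma 3.** *For every $\gamma\ge2$, Phases 1 and 2 can be carried out. At the end, each $K\in\mathcal F_U$ has one gate, through which exactly one unit flows. Moreover:*

*(a) If $K$ is regular, the label of every arc leaving its gate contains $P_K$. Every arc entering its gate starts at a node that is early for $K$.*

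*(b) If $K$ is deferred, the label of every arc entering its gate contains $P_K$. Every arc leaving its gate ends in $B_U$, or at a node belonging to a regular set, or at a node belonging to a deferred set $J\prec'K$.*

*After all regions are processed, the circulation costs at most $\Psi_+(\gamma)-3d_W$.*

**Proof.** By Lemma 1(c), the regions do not affect each other's arcs.

*Phase 1.* We first check that, when a bypassed set $J$ is scanned, each active passage leaving $J$ and ending in $U$ is still represented by its original arc. The tail of its edge lies in the core of $J$ or of a descendant of $J$. By Lemma 1(d), every set entered by the edge comes after $J$ in $\prec$. The edge leaves no other bypassed set. Hence no earlier operation has changed the arc.

We now prove the following by induction along $\prec$:

> When $K$ is scanned, each active passage entering $K$ through an edge $(a,b)$ is represented by an arc with head $b$ whose tail is early for $K$.

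Since the strand is active, $a\in U$, so the passage had an arc initially. Any previously scanned set entered by $(a,b)$ contains $b$. It is thus an ancestor of $K$, and hence regular. Consequently, the representing arc can have changed in only two ways, both of which keep its head.

1. It was replaced at the gate of a regular ancestor of $K$. The new tail is that gate, which is early for $K$.
2. It was merged at a bypassed set $J\prec K$ left by $(a,b)$. The new tail is early for $J$ by induction, and therefore early for $K$.

Suppose that neither change occurred. Then the tail is $a$. By Lemma 1(d), either $a\in B_U$ or $a\in Q_{J'}$ with $J'\prec K$. If $J'$ were deferred, the bypassed set $J\supseteq J'$ would precede $K$ and be disjoint from it. The edge would leave $J$, and the second change would have occurred. So $a$ is early for $K$, which completes the induction.

It follows that all bypasses are well defined. For a regular set $K$, the active entering passages carry flow $\gamma g^+(K)\ge1$, so its gate can be created. The arcs entering this gate represent no passage and are never changed again. The arcs leaving it are only split or extended at their heads in Phase 1, and we shall see that Phase 2 does not touch them. This proves (a).

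*Phase 2.* Let $K$ be deferred and let $J\supseteq K$ be bypassed. The passages leaving $K$ carry flow $\gamma x(\delta^+(K))\ge\gamma$. Those that are not free carry at most $\gamma g^+(J)<1$. Thus the free passages carry more than $\gamma-1\ge1$.

A free passage either stays inside $J$ or lies on an inward strand. In both cases its edge ends in $U$, in the second case by Lemma 2. So it has a representing arc.

Phase 1 did not touch that arc. It changed only active passages that enter a regular or bypassed set, or leave a bypassed set, and an edge inside $J$ does none of these. In Phase 2 the arc can only have been replaced at gates of deferred ancestors of $K$. Its tail therefore still lies in $K$, and the exit gate can be created.

The head of this arc is either the gate of a deferred ancestor of $K$ or the original head of the edge. By Lemma 1(d), it is as required in (b). The arcs leaving the new gate are never changed again. Those entering it are only split or extended at their tails. This proves (b).

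*Cost.* The initial cost is $\gamma\ell(x)$. Each $K\ne W$ receives one gate, at cost at most $3d_K$. The bypasses at a bypassed set $J$ carry at most $\gamma g^+(J)$ in total, and cost at most $2\gamma g^+(J)d_J$. Each such $J$ occurs in the last sum of (4.2). □

**Lemma 4.** *For every $\gamma\ge2$, steps 3–5 of Algorithm $\mathcal A_0$ produce a tour of length at most $\Psi_+(\gamma)$.*

**Proof.** Split each gate into two nodes joined by an arc with lower and upper bound $1$. Step 4 is then a minimum-cost circulation problem with integral bounds and non-negative costs. It has an integral optimum that costs no more than the fractional circulation of Lemma 3. The closed walk added in step 5 has length at most $2d_W$. Hence the output $F$ is balanced and $\ell(F)\le\Psi_+(\gamma)$.

Each gate is entered once and left once. By Lemma 3 and step 5, $F$ contains every path $P_K$.

We show by induction on $|U|$ that every node of a region $U$ is weakly connected in $F$ to the path of its owner. The set $B_U$ consists of nodes of that path and of smaller regions with the same owner. So the claim holds on $B_U$. Likewise, for $J\in\mathcal F_U$, the core $Q_J$ consists of $V(P_J)$ and of regions owned by $J$, all smaller than $U$. Thus $Q_J$ is connected to $P_J$.

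Now take the regular sets $K\in\mathcal F_U$ in the order $\prec$. By Lemma 3(a), the arc used to enter the gate of $K$ joins $P_K$ to $B_U$ or to the core of an earlier regular set. Hence all regular cores are connected to $B_U$.

Next take the deferred sets $K$ in the order $\prec'$. By Lemma 3(b), the arc used to leave the gate of $K$ joins $P_K$ to $B_U$ or to a core that is already connected. The cores cover $R_U$, so the induction step is complete.

For $U=W$, the claim says that $F$ is connected and spanning. □

**Theorem 3.** *For every ATSP instance with non-negative rational costs on a node set $W$, a tour of cost at most $\alpha\cdot\mathrm{HK}(W)$ can be found deterministically in polynomial time, where $\alpha=3+1/\lambda<5.85$.*

**Proof.** By Theorem 1, it suffices to analyze Algorithm $\mathcal A_0$. By Lemma 4 and symmetry, its tour has length at most $\Psi_\sigma(\gamma)$ for the pair chosen in step 2.

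Put $m_K=\min\{g^+(K),g^-(K)\}$. By (4.1), for $\gamma\ge2$ at most one of $\gamma g^+(K)$ and $\gamma g^-(K)$ is less than $1$. Therefore

$$\frac{\Psi_+(\gamma)+\Psi_-(\gamma)}2=\gamma\,\ell(x)+3\sum_{K\in\mathcal K}d_K+\sum_{K\ne W}\gamma m_K\,\mathbf 1[\gamma m_K<1]\,d_K. \tag{5.1}$$

Choose $\gamma$ at random. It equals $2$ with probability $1/(1+\lambda)$, and has density $1/((1+\lambda)t)$ for $t\in(2,1/\lambda]$. This is a probability distribution because $\ln\frac1{2\lambda}=\lambda$. For every $s>2$,

$$\mathbb E\big[\gamma\,\mathbf 1[\gamma<s]\big]=\frac{\min\{s,1/\lambda\}}{1+\lambda},$$

and the expectation is zero for $s\le2$. Consequently, for every $m\ge0$,

$$\mathbb E[\gamma]=\frac1{\lambda(1+\lambda)},\qquad \mathbb E\big[\gamma m\,\mathbf 1[\gamma m<1]\big]\le\frac1{1+\lambda}.$$

By Lemma 1(b), the expectation of (5.1) is at most

$$\Big(\frac1{\lambda(1+\lambda)}+3+\frac1{1+\lambda}\Big)\ell(x)=\Big(3+\frac1\lambda\Big)\ell(x).$$

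So $\Psi_\sigma(\gamma)\le\alpha\ell(x)$ for some sign $\sigma$ and some $\gamma\in[2,1/\lambda]\subset[2,3]$.

Decrease this $\gamma$ to the largest value not exceeding it that is tried in step 2. The inequalities $\gamma g^\sigma(K)<1$ are strict, so the index set of the last sum in (4.2) does not change. Thus $\Psi_\sigma$ does not increase, and step 2 finds a pair with $\Psi_\sigma(\gamma)\le\alpha\ell(x)$.

It remains to bound the running time. There are $O(|W|)$ regions, each with $O(|E|)$ strands, and each gate splits at most one strand. Each scanned set adds $O(|W|)$ edges to a label. The network, its labels, and its flow values therefore have polynomial size, and step 4 takes polynomial time. If the output has large multiplicities, decompose it into at most $|E|$ cycles with multiplicities and keep one copy of each.

Finally, $2\cdot0.3517\cdot e^{0.3517}<1$. Hence $\lambda>0.3517$ and $\alpha<5.8434$. □

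We now turn to penalties.

**Theorem 4.** *Under the assumptions of Section 2, Algorithm $\mathcal A_{u,v}$ runs in polynomial time and returns a closed walk $T$ through $u$ and $v$ with $\operatorname{cost}(T)\le\rho\cdot\mathrm{LP}_{u,v}$.*

**Proof.** Fix $\tau\in(0,1]$. The set $S_\tau$ contains $u$ and $v$. We claim that

$$\mathrm{HK}(S_\tau)\le c(\bar x)/\tau. \tag{5.2}$$

Choose a positive integer $D$ such that $D\bar x$ is integral, and view $D\bar x$ as a balanced multigraph. By (3.3), it has at least $D\tau$ arc-disjoint paths from $u$ to each other node of $S_\tau$. Eliminate the nodes outside $S_\tau$ one at a time by Theorem 2. By (2.1), the cost does not increase.

In the remaining multigraph, every non-empty set avoiding $u$ is entered by at least $D\tau$ arcs. By balance, the same holds for its complement. Dividing by $D\tau$ gives a feasible solution of (3.1), which proves (5.2).

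As $\bar y_u=1$, the set $S_\tau$ is one of those tried by the algorithm. The corresponding tour visits exactly $S_\tau$. By Theorem 3,

$$\operatorname{cost}(T)\le\frac{\alpha}{\tau}\,c(\bar x)+\pi(\{w:1-\bar y_w>1-\tau\})\qquad(0<\tau\le1).$$

Average this inequality over $\tau$ uniform in $[e^{-1/\alpha},1]$, an interval of length $1/\rho$. Since $\pi\ge0$,

$$\operatorname{cost}(T)\le\rho\,c(\bar x)\int_{e^{-1/\alpha}}^1\frac{\alpha\,d\tau}{\tau}+\rho\int_0^1\pi(\{w:1-\bar y_w>t\})\,dt=\rho\cdot\mathrm{LP}_{u,v}.$$

The algorithm solves (3.3) once and at most $|V|$ ATSP instances. □

**Theorem 5.** *For the PCATSP without a quota, with non-negative costs satisfying the triangle inequality, Algorithm $\mathcal A$ is a deterministic polynomial-time $\rho$-approximation algorithm, where $\rho<6.36$. This holds for additive non-negative penalties and, more generally, for every non-negative submodular penalty function with $\pi(\varnothing)=0$ given by a value oracle.*

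**Proof.** If the empty walk is optimal, the algorithm returns an optimal solution. Otherwise an optimal walk visits two distinct nodes $u,v$. Its arc multiplicities and the indicator vector of its nodes form a feasible solution of (3.3) with value $\mathrm{PCATSP}^*$. By Theorem 4, the output costs at most

$$\rho\cdot\mathrm{LP}_{u,v}\le\rho\cdot\mathrm{PCATSP}^*.$$

There are $O(|V|^2)$ pairs. The numerical bound follows from $\alpha<5.8434$ and

$$\rho\le\alpha+\frac12+\frac1{12\alpha}<6.358. \qquad\square$$

**Remark 1.** Theorems 3 and 4 also bound the integrality ratios of (3.1) and (3.3) by $5.85$ and $6.36$, respectively.

**Remark 2.** If walks consisting of a single node are feasible, add these $|V|$ walks to the candidates. If a depot must be visited, let $u$ be the depot and drop the candidates that miss it. The ratio is unchanged in both cases.

## 6. Conclusion

We have shown that the PCATSP with the triangle inequality and without a quota can be approximated within a factor less than $6.36$, also for submodular penalties. The improvement comes from rounding the Held–Karp relaxation within a factor less than $5.85$, using one minimum-cost circulation.

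The integrality ratio of that relaxation is at least $2$ [3], so a large gap remains. In our analysis the gates contribute $3$, and the scaled circulation and the bypasses together contribute $1/\lambda\approx2.84$. It would be interesting to reduce either term. We also leave open whether the loss $\rho-\alpha\approx0.51$ caused by the penalties can be avoided.
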